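# The Rate Saved by Rare Failures in Generative Communication on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative rate-distortion-perception (GRDP) function $R(r,\epsilon)$ of Wu et al. is the least rate at which a posterior-sampling receiver lands within geodesic distance $r$ of the source, except with probability $\epsilon$. Its known geometric bounds and formulas concern the limit $R(r)$ as $\epsilon\downarrow0$. We ask how much rate a small positive $\epsilon$ saves. On a closed manifold of dimension $d\ge2$, for every continuous positive source density and every sufficiently small fixed $r$, we prove that $R(r)-R(r,\epsilon)=\epsilon^{2/(d+3)+o(1)}$. For uniform sources on homogeneous manifolds, the saving has exact order $\epsilon^{2/(d+3)}$ at every radius below the injectivity radius, and this can fail at larger radii. For the uniform source on the unit sphere and $0<r<\pi$, we also find the leading constant. It is an explicit function of the Mézard–Parisi constant of the random assignment problem in pseudo-dimension $(d+1)/2$. On the sphere, therefore, halving the gap to $R(r)$ asymptotically requires dividing the failure probability by $2^{(d+3)/2}$.

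## I. Introduction

A generative receiver draws its output from a distribution selected by the message. Wu, Chen, Tao, He, Yang and Zhang [1] studied such receivers for sources on a compact Riemannian manifold. In their model the output follows the conditional law of the source given the message, and a failure is an output at distance at least $r$ from the source. They gave a single-letter expression $R(r,\epsilon)$ for the least rate with failure probability $\epsilon$. They then bounded its high-reliability limit $R(r)$ and evaluated that limit for uniform sources on homogeneous manifolds.

An actual system operates at some $\epsilon>0$. This raises the question of **how much rate is saved by tolerating a small probability of failure**. The answer also measures how well the formulas of [1] describe such a system. The passage to the limit in [1] uses compactness and gives no rate of convergence, and we know of no later estimate.

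The rate-distortion-perception tradeoff was introduced in [2], its conditional-distribution form was developed in [3], and [4] is a recent survey. The least mutual information under an excess-distortion constraint is studied in [5], [6]. For a uniform spherical source with no perception constraint, or with only a marginal one, a failure probability $\epsilon$ lowers this information by about $\epsilon\ln(1/\epsilon)$ (Remark 3). Posterior sampling turns out to behave very differently.

The closest geometric work concerns nearly diametral pairs. Their frequency in a Euclidean ball underlies the limit law of Mayer and Molchanov [7] for the diameter of a random sample. Korsky [8] proved a sharp bound for such pairs in arbitrary Euclidean sets. Deleting points to reduce a diameter is the subject of diameter testing [9]. Stability theorems for the isodiametric inequality [10], [11] relax the volume but keep the diameter constraint exact, whereas we must relax the constraint itself.

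Two difficulties arise. First, a posterior with few distant pairs need not resemble a ball, so the converse must handle arbitrary measures on a curved space. Second, for a nonuniform source the optimal zero-failure scheme is not given explicitly, so it must be improved without knowing its form.

Our contributions, all for closed manifolds of dimension $d\ge2$, are as follows.

- For continuous positive densities and sufficiently small fixed $r$, Theorems 1 and 2 place the saving between $c\,\epsilon^{2/(d+3)}$ and $C\epsilon^{2/(d+3)}\ln(1/\epsilon)$.
- For uniform sources on homogeneous manifolds, Theorem 3 removes the logarithm and covers every $r$ below the injectivity radius. Proposition 3 shows that the restriction on $r$ cannot be dropped.
- For uniform spherical sources, Theorem 4 gives the sharp constant. Asymptotically optimal posteriors are caps with a blurred edge, and the edge profile solves the cavity equation of Mézard and Parisi [12].

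Section II sets up the problem. Section III treats general sources, and Section IV treats homogeneous manifolds and spheres. Section V concludes, and the appendices contain the longer proofs.

## II. Problem Statement

### A. Geometric Source Model

Let $(\mathcal M,g)$ be a closed (compact, connected, without boundary) smooth Riemannian manifold of dimension $d\ge2$, with distance $d_g$ and volume $V$. The source $X$ has law $\mu=fV$. We write $B_s(x)$ for a closed ball, $A^\delta$ for the closed $\delta$-neighborhood of $A$, and $\kappa_d$ for the volume of the Euclidean unit ball. Rates are in nats, and throughout
$$p:=\frac{d+3}{2},\qquad q:=\frac{d+1}{2}.$$
Positive constants $c,C$ may change from line to line and depend only on $\mathcal M$, $f$ and $r$. The same dependence is allowed in the thresholds for "small $\epsilon$" and "small $\delta$".

We use three standard facts.

- **Injectivity radius $\iota$.** The function $d_g$ is smooth where $0<d_g<\iota$.
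- **Convexity scale $\rho$.** Let $\Lambda>0$ bound the sectional curvature from above, and put $\rho:=\min\{\iota/2,\pi/(2\sqrt\Lambda)\}$. For $s<\rho$, each $B_s(y)$ is geodesically convex, and on it $\operatorname{Hess}\frac12d_g(\cdot,y)^2\ge\theta g$ for some $\theta=\theta(s)>0$ [13, Ch. 6].
- **Shell growth.** Let $O$ be $\mathcal M$ or an open ball of radius less than $\iota$. There is $c_O>0$ such that every compact $A$ satisfies
$$V\big(O\cap A^\delta\setminus A\big)\ge c_O\,\delta\,\min\{V(O\cap A),\,V(O\setminus A^\delta)\}.\tag{1}$$
This is the $L^1$ Poincaré inequality on $O$ applied to $(1-d_g(\cdot,A)/\delta)_+$.

### B. Generative Communication Model and Problem Definition

For a finite measure $Q$ and Borel sets $E,E'$, put
$$\Phi(Q):=(Q\otimes Q)\{d_g\ge r\},\qquad \Phi(E,E'):=(\mu\otimes\mu)\big((E\times E')\cap\{d_g\ge r\}\big).$$
Given an auxiliary variable $U$, let $Q_U$ be the conditional law of $X$. In [1], the source and the output are conditionally independent with common law $Q_U$. The failure probability is therefore $\mathbb E\,\Phi(Q_U)$.

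**Definition 1.** The GRDP function [1], its limit, and the *saving* are
$$R(r,\epsilon):=\inf\{I(X;U):\mathbb E\,\Phi(Q_U)\le\epsilon\},\qquad R(r):=\lim_{\epsilon\downarrow0}R(r,\epsilon),$$
$$\Delta(r,\epsilon):=R(r)-R(r,\epsilon).$$

By [1, Thm. 1], $R(r,\epsilon)$ is the operational rate without common randomness for $0<\epsilon<1$.

**Definition 2** ([1])**.** Let $\beta_r:=\sup\{\mu(A):\operatorname{diam}A\le r\}$. The *coverage function* of a random set $A$ is $\alpha(x):=\Pr\{x\in A\}$. Let $\bar R(r)$ be the infimum of $\int-\ln\alpha\,d\mu$ over random Borel sets of diameter at most $r$ that take finitely many values.

The functional $\bar R$ is the continuous form of Körner's graph entropy [14], [15]. By [1, Thms. 2–4],
$$-\ln\beta_r\le R(r)\le\bar R(r),\tag{2}$$
and $R(r)=-\ln\beta_r$ for every $r>0$ when $\mathcal M$ is homogeneous and $\mu$ is uniform.

## III. Main Results

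Both bounds on the saving rest on the following proposition.

**Proposition 1.** *Let $0<r<\iota$ and let $\delta>0$ be small.*

*(i) Let $A$ be compact with $\operatorname{diam}A\le r+\delta$, and let $D:=\{(x,y)\in A\times A:d_g(x,y)\ge r\}$. Then $(V\otimes V)(D)\le C\delta^{p}$, and the projection of $D$ to the first factor has volume at most $C\delta$.*

*(ii) For every finite measure $Q$ there is a Borel set $A(Q)$ of diameter at most $r+\delta$ such that*
$$Q\big(\mathcal M\setminus A(Q)\big)\le C\,\delta^{-(d-1)/4}\,\Phi(Q)^{1/2}.$$
*For fixed $\delta$, the map $Q\mapsto A(Q)$ can be chosen measurable and finite-valued.*

*Proof.* See Appendix A. We sort distant pairs into $O(\delta^{-(d-1)/2})$ classes. Part (i) follows by counting within each class, and part (ii) by applying the Cauchy–Schwarz inequality to a maximum fractional matching. ∎

In Euclidean space, the first estimate in (i) also follows from [8].

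**Theorem 1 (Upper Bound).** *If $f$ is bounded and $0<r<\rho$, then for small $\epsilon$,*
$$\Delta(r,\epsilon)\le C\,\epsilon^{2/(d+3)}\ln(1/\epsilon).$$

*Proof.* See Appendix B. Proposition 1(ii) turns any scheme into a random covering by sets of diameter at most $r+\delta$, where $\delta=\epsilon^{1/p}$. Contracting each set toward one of its points restores the diameter $r$. Each operation costs $O(\delta\ln(1/\delta))$. ∎

**Theorem 2 (Lower Bound).** *Let $f$ be continuous and positive. There is $r_0=r_0(\mathcal M,f)\in(0,\rho]$ such that, for each $0<r<r_0$ and small $\epsilon$,*
$$\Delta(r,\epsilon)\ge c\,\epsilon^{2/(d+3)}.$$

*Proof.* See Appendix C. We thicken the sets of an optimal random covering along a boundary patch. The posterior density must be bounded both on the patch and at the diametrally opposite points. A blow-up argument shows that such a patch exists. ∎

The two theorems together determine the exponent.

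**Corollary 1.** *If $f$ is continuous and positive and $0<r<r_0$, then*
$$\lim_{\epsilon\downarrow0}\frac{\ln\Delta(r,\epsilon)}{\ln\epsilon}=\frac2{d+3}.$$

**Remark 1.** The exponent has a simple interpretation. Enlarging a ball of diameter $r$ by $\delta$ saves rate of order $\delta$. A failure then requires both the source and the output to lie within $O(\delta)$ of the boundary, in directions that are opposite to within $O(\sqrt\delta)$. This has probability of order $\delta\cdot\delta\cdot\delta^{(d-1)/2}=\delta^p$. Theorem 1 shows that no other scheme improves the exponent.

## IV. Special Cases

### A. Compact Homogeneous Riemannian Manifold

We begin with an isodiametric inequality that tolerates a few distant pairs. It does not require homogeneity.

**Proposition 2.** *If $f$ is bounded and $0<r<\iota$, then every Borel set $E$ satisfies*
$$\mu(E)\le\beta_r+C\,\Phi(E,E)^{1/p}.$$

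*Proof.* In Proposition 1(i), deleting the projection of $D$ from $A$ leaves a set of diameter at most $r$. Hence $\beta_{r+\delta}\le\beta_r+C\delta$. Applying Proposition 1(ii) to the restriction of $\mu$ to $E$ gives, for all small $\delta$,
$$\mu(E)\le\beta_r+C\delta+C\delta^{-(d-1)/4}\Phi(E,E)^{1/2}.$$
If $\Phi(E,E)$ is small and positive, take $\delta=\Phi(E,E)^{1/p}$. If it is zero, let $\delta\downarrow0$. In the remaining case, enlarge $C$. ∎

Write $\beta=\beta_r$ and, for probability measures $Q$, define
$$S(Q):=-\ln\beta-D_{\rm KL}(Q\|\mu),\qquad S^*(\epsilon):=\sup\{S(Q):\Phi(Q)\le\epsilon\}.$$

**Lemma 1.** *Let $f$ be bounded and $0<r<\iota$. For a probability measure $Q=k\mu/\beta$, put $E_v:=\{k>v\}$ and $t(v):=\mu(E_v)/\beta-1$. Then*
$$S(Q)\le\int_0^1t(v)\ln\frac1v\,dv,\qquad \Phi(Q)\ge\frac1{\beta^2}\int_0^1\!\!\int_0^1\Phi(E_v,E_w)\,dv\,dw,\tag{3}$$
$$t(v)\le C\,\Phi(Q)^{1/p}v^{-2/p}\qquad(0<v<1).\tag{4}$$
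*Consequently $S^*(\epsilon)\le C\epsilon^{1/p}$ for all $\epsilon\in[0,1]$.*

*Proof.* We have $k\ln k=\int_0^k(1+\ln v)\,dv$ and $\int_0^\infty(1+t(v))\,dv=1$. Therefore
$$S(Q)=-\frac1\beta\int k\ln k\,d\mu=-1+\int_0^\infty(1+t(v))\ln\frac1v\,dv.$$
The range $v>1$ contributes a nonpositive amount, which proves the first inequality in (3). The second follows from $k\ge\int_0^1\mathbf 1_{E_v}dv$.

Since $k\ge v\mathbf 1_{E_v}$, we have $\Phi(E_v,E_v)\le\beta^2\Phi(Q)/v^2$, and Proposition 2 gives (4). Finally, $v^{-2/p}\ln(1/v)$ is integrable on $(0,1)$ because $p>2$. ∎

**Theorem 3.** *Let $\mathcal M$ be homogeneous, $\mu$ uniform and $0<r<\iota$. Then for small $\epsilon$,*
$$c\,\epsilon^{2/(d+3)}\le\Delta(r,\epsilon)\le C\,\epsilon^{2/(d+3)}.$$

*Proof.* Since $R(r)=-\ln\beta$, every auxiliary variable satisfies
$$R(r)-I(X;U)=\mathbb E\,S(Q_U)\le\mathbb E\,S^*\big(\Phi(Q_U)\big).\tag{5}$$
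Lemma 1 and Jensen's inequality give the upper bound.

For the lower bound we symmetrize as in [1]. Let $U$ be a Haar-distributed isometry, let $Y\sim Q$ be independent of $U$, and put $X=UY$. Then $X$ is uniform, and each posterior is an isometric copy of $Q$. Thus, for every $r>0$,
$$\Delta(r,\epsilon)\ge S^*(\epsilon).\tag{6}$$

The nonempty compact sets of diameter at most $r$ form a compact space in the Hausdorff metric, and $\mu$ is upper semicontinuous on it. So one such set $A$ has $\mu(A)=\beta$. Also $A\ne\mathcal M$, because $r<\iota$. Take $Q=\mu(\cdot\mid A^\delta)$. By (1), $S(Q)=\ln(\mu(A^\delta)/\beta)\ge c\delta$. By Proposition 1(i), $\Phi(Q)\le C\delta^p$. Choosing $\delta=(\epsilon/C)^{1/p}$ completes the proof. ∎

Beyond the injectivity radius the saving can have a larger order.

**Proposition 3.** *Let $\mu$ be uniform on the product of a circle of length $20$ and the unit sphere $\mathbb S^{d-1}$, so that $\iota=\pi$. Then $\Delta(4,\epsilon)\ge c\,\epsilon^{1/(d+1)}$ for small $\epsilon$.*

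*Proof.* Put $l=\sqrt{16-\pi^2}>2$, and let $\operatorname{diam}A\le4$. Consider the fibers of $A$ over two antipodal points of $\mathbb S^{d-1}$. They lie in a common arc of length $8$, which is isometric to an interval. If both are nonempty, all distances between them are at most $l$, so their lengths sum to at most $2l$. Otherwise the sum is at most $4<2l$. Hence $\beta_4=l/20$, attained by $[0,l]\times\mathbb S^{d-1}$.

Let $Q$ be uniform on $[0,l+\delta]\times\mathbb S^{d-1}$, so that $S(Q)\ge c\delta$. A failure requires circular distance at least $l$ and spherical distance at least $\pi-C\delta$. Thus $\Phi(Q)\le C\delta^2\delta^{d-1}$, and (6) gives the claim. ∎

### B. $d$-Dimensional Spherical Manifold

Let $\mu$ be uniform on the unit sphere $\mathbb S^d$ and let $0<r<\pi$. By the spherical isodiametric inequality, $\beta=\mu(B_{r/2})$; see [1, Sec. IV-B]. Define
$$\ell:=\frac{\sin^{d-1}(r/2)}{\int_0^{r/2}\sin^{d-1}t\,dt},\qquad \gamma:=\frac{\kappa_{d-1}}{p\,q\,d\,\kappa_d}\left(\frac{4\cot(r/2)}{\ell}\right)^{q-1}.$$

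The Mézard–Parisi equation [12] in pseudo-dimension $q$ is
$$F(x)=\exp\Big(-q\int_{-x}^\infty(x+y)^{q-1}F(y)\,dy\Big).\tag{7}$$
Salez [16, Thm. 1] proved that for every $q>1$ it has a unique solution $F:\mathbb R\to[0,1]$.

By (7), $F$ is nonincreasing and not identically zero. Hence $F\ge c$ on some half-line $(-\infty,y_0]$, and so $F(x)\le\exp(-c(x+y_0)_+^q)$. Substituting this bound in (7) shows that $F$ is positive, continuous and strictly decreasing, and that $1-F(x)$ decays faster than any power as $x\to-\infty$. Thus $F(x)=\Pr\{T>x\}$ for a random variable $T$ with all moments finite. With $T'$ an independent copy, put
$$L_q:=\mathbb E\,(T+T')_+^{q+1}.$$
The number $\frac q{q+1}L_q=-q\int F\ln F$ is the Mézard–Parisi constant. It is the limiting normalized cost of an optimal random assignment when the cost distribution function behaves like $t^q$ near zero [12], [16], [17].

**Theorem 4.** *For the uniform source on $\mathbb S^d$, $d\ge2$, and each $0<r<\pi$,*
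$$R(r,\epsilon)=-\ln\mu(B_{r/2})-\big(K_d(r)+o(1)\big)\,\epsilon^{2/(d+3)}\qquad(\epsilon\downarrow0),$$
*where*
$$K_d(r):=\frac12\left(\frac{L_q^{\,q}}{\gamma}\right)^{2/(d+3)}.$$

The proof uses two lemmas. Let $B[t]$ be the cap about the north pole with measure $(1+t)\beta$, and put $\Psi(t,t'):=\beta^{-2}\Phi(B[t],B[t'])$.

**Lemma 2.** *As $\delta\downarrow0$, $\delta^{-p}\Psi(\delta a,\delta b)\to\gamma\,(a+b)_+^p$ locally uniformly in $(a,b)\in\mathbb R^2$.*

*Proof.* Give a point the coordinates $(\sigma,\omega)$, where the point lies on $\partial B[\delta\sigma]$ and $\omega\in\mathbb S^{d-1}$ is its direction from the pole. Then $\mu/\beta=\delta\,d\sigma\,d\omega$, with $d\omega$ the uniform probability measure. For bounded $\sigma$ the colatitude is $\vartheta=r/2+\delta\sigma/\ell+O(\delta^2)$.

A pair at distance at least $r$ has $\vartheta+\vartheta'\ge r$. Together with $\sigma\le a$ and $\sigma'\le b$, this confines $(\sigma,\sigma')$ to a bounded set. If $\phi$ is the angle between $\omega'$ and $-\omega$, then
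$$\cos d_g=\cos(\vartheta+\vartheta')+\sin\vartheta\sin\vartheta'\,(1-\cos\phi).$$
So $d_g\ge r$ is equivalent to
$$\phi^2\le\frac{4\cot(r/2)}{\ell}\,\delta(\sigma+\sigma')+O(\delta^2).$$
A cap of small radius $\phi$ in $\mathbb S^{d-1}$ has probability $(1+o(1))\kappa_{d-1}\phi^{d-1}/(d\kappa_d)$. The limit now follows from bounded convergence and
$$\int_{-\infty}^a\int_{-\infty}^b(\sigma+\sigma')_+^{q-1}\,d\sigma'\,d\sigma=\frac{(a+b)_+^p}{pq}.$$
The convergence is locally uniform because $\Psi$ is monotone in each argument and the limit is continuous. ∎

For $\tau:(0,1)\to\mathbb R$ integrable against $\ln(1/v)$, define
$$\mathcal H(\tau):=\int_0^1\tau(v)\ln\frac1v\,dv,\qquad \mathcal E(\tau):=\int_0^1\!\!\int_0^1\big(\tau(v)+\tau(w)\big)_+^p\,dv\,dw.$$

**Lemma 3.** *We have $\mathcal H(\tau)\le\frac12L_q^{q/p}\,\mathcal E(\tau)^{1/p}$, with equality for $\tau_*:=F^{-1}$.*

*Proof.* Equation (7) says that $-\ln F(x)=\mathbb E(x+T)_+^q$. Under Lebesgue measure on $(0,1)$, the function $\tau_*$ has the law of $T$. Hence $\mathcal E(\tau_*)=L_q$ and
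$$\ln\frac1v=\int_0^1\big(\tau_*(v)+\tau_*(w)\big)_+^q\,dw.$$
By symmetry, and then Hölder's inequality with exponents $p$ and $p/q$,
$$\mathcal H(\tau)=\frac12\iint\big(\tau(v)+\tau(w)\big)\big(\tau_*(v)+\tau_*(w)\big)_+^q\,dv\,dw\le\frac12\,\mathcal E(\tau)^{1/p}L_q^{q/p}.$$
For $\tau=\tau_*$ both sides equal $L_q/2$. ∎

*Proof of Theorem 4.* Write $K=K_d(r)$. We first show that $S^*(\epsilon)\sim K\epsilon^{1/p}$.

**Step A: Bound $S^*$ from above.** The rearrangement inequality of Baernstein and Taylor [18] states that $\int_E\int_{E'}\chi(d_g)\,d\mu\,d\mu$, for bounded nonincreasing $\chi$, does not decrease when $E,E'$ are replaced by concentric caps of the same measures. Taking $\chi=\mathbf 1_{[0,r)}$ and using (3), we obtain
$$\Phi(Q)\ge\int_0^1\!\!\int_0^1\Psi\big(t(v),t(w)\big)\,dv\,dw.\tag{8}$$

Let $K^+:=\limsup_{\epsilon\downarrow0}\epsilon^{-1/p}S^*(\epsilon)$. This is finite by Lemma 1, and it is nonnegative because $\mu(\cdot\mid B_{r/2})$ is always feasible. Choose $\delta_n\downarrow0$ and $Q_n$ with $\Phi(Q_n)\le\delta_n^p$ and $S(Q_n)/\delta_n\to K^+$. Let $t_n$ be the function that Lemma 1 attaches to $Q_n$.

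The functions $t_n/\delta_n$ are nonincreasing and, by (4), at most $Cv^{-2/p}$. By Helly's theorem a subsequence converges pointwise to some $\tau:(0,1)\to[-\infty,\infty)$. The reverse Fatou lemma and (3) give $0\le K^+\le\int_0^1\tau(v)\ln(1/v)\,dv$. In particular, $\tau$ is finite and integrable against $\ln(1/v)$. Fatou's lemma, (8) and Lemma 2 give $\gamma\,\mathcal E(\tau)\le1$. Lemma 3 now yields $K^+\le K$.

**Step B: Bound $S^*$ from below.** Let $\tau$ be $\tau_*$ truncated to $[-M,M]$. For small $\delta$, put
$$k:=\int_0^1\mathbf 1_{B[\delta\tau(v)]}\,dv,\qquad Z:=1+\delta\int_0^1\tau\,dv,\qquad Q:=\frac{k\mu}{\beta Z}.$$
Then $Q$ is a probability measure, and $\{k>v\}=B[\delta\tau(v)]$ up to a null set. The computation in Lemma 1 gives
$$S(Q)=\ln Z+\frac\delta Z\int_0^1\Big(\ln\frac1v-1\Big)\tau(v)\,dv=\delta\,\mathcal H(\tau)+O(\delta^2).$$
By Lemma 2, $\Phi(Q)=(\gamma\,\mathcal E(\tau)+o(1))\delta^p$. Therefore
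$$\liminf_{\epsilon\downarrow0}\epsilon^{-1/p}S^*(\epsilon)\ge\mathcal H(\tau)\,\big(\gamma\,\mathcal E(\tau)\big)^{-1/p}.$$
As $M\to\infty$, the right side tends to $K$ by dominated convergence and Lemma 3.

**Step C: Return to the rate function.** By (6), $\Delta(r,\epsilon)\ge(K-o(1))\epsilon^{1/p}$. For the reverse inequality, fix $\eta>0$. Step A and Lemma 1 give a constant $C_\eta$ such that
$$S^*(e)\le(K+\eta)e^{1/p}+C_\eta e\qquad(0\le e\le1).$$
The right side is concave and increasing, so (5) and Jensen's inequality give $\Delta(r,\epsilon)\le(K+\eta)\epsilon^{1/p}+C_\eta\epsilon$. Divide by $\epsilon^{1/p}$, let $\epsilon\downarrow0$, and then let $\eta\downarrow0$. ∎

**Remark 2 (Size of the constant).** We have $1\le L_q\le\Gamma(2+1/q)^2$. The lower bound is Lemma 3 with $\tau\equiv1$. The upper bound is Hölder's inequality applied to
$$L_q=2\mathcal H(\tau_*)=\iint\big(\tau_*(v)+\tau_*(w)\big)\ln\frac1v\,\ln\frac1w\,dv\,dw.$$
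For fixed $r$ we have $\ell\sim d\cot(r/2)$ as $d\to\infty$, and hence $K_d(r)\sim d/8$.

**Remark 3 (Comparison with a marginal constraint).** On the sphere, minimize $I(X;\hat X)$ subject to $\Pr\{d_g(X,\hat X)\ge r\}\le\epsilon$, with or without the constraint $\hat X\sim\mu$. For small $\epsilon$ the minimum is the binary divergence between $1-\epsilon$ and $\mu(B_r)$. Data processing gives the lower bound, and a channel whose density is constant on $B_r(X)$ and on its complement attains it. The saving in that problem is $(1+o(1))\,\epsilon\ln(1/\epsilon)$, so halving $\epsilon$ asymptotically halves it. Under posterior sampling, Theorem 4 shows that $\epsilon$ must instead be divided by $2^{(d+3)/2}$.

## V. Conclusion

For continuous positive densities on closed manifolds of dimension $d\ge2$, and for small fixed radii, the GRDP function approaches its high-reliability limit with exponent $2/(d+3)$. Convergence therefore slows as the intrinsic dimension grows. For uniform sources and radii below the injectivity radius, we obtained the exact order on homogeneous manifolds and the exact constant on spheres.

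Two points remain unsettled for general sources. We do not know whether the logarithm in Theorem 1 is needed, or whether the non-explicit threshold $r_0$ in Theorem 2 can be replaced by $\rho$.

## Appendix A: Proof of Proposition 1

Fix $r_1\in(r,\iota)$ and let $P:=\{(x,y):r\le d_g(x,y)\le r_1\}$. The next lemma sorts pairs by the sum of a position and a slope. This device comes from Minty's parametrization of monotone sets [19] and Dudley's approximation of convex bodies [20].

**Lemma 4.** *There is $C_1\ge1$ such that, for each $h\in(0,1]$, the set $P$ has a Borel partition into at most $C_1h^{-(d-1)}$ classes with the following property. If $(x,y)$ and $(x',y')$ lie in one class and*
$$d_g(x',y)\le d_g(x,y)+h^2,\qquad d_g(x,y')\le d_g(x',y')+h^2,\tag{9}$$
*then*
$$d_g(x,x')\le C_1h,\qquad d_g(y,y')\le C_1\big(h+|d_g(x,y)-d_g(x',y')|\big),\tag{10}$$
$$d_g(x',y)\ge d_g(x,y)-C_1h^2,\qquad d_g(x,y')\ge d_g(x',y')-C_1h^2.\tag{11}$$

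*Proof.* Near $P$, the function $d_g$ is smooth and its differential in $x$ is nonzero. Around any point of $P$, choose coordinates $x=(\xi,x_d)\in\mathbb R^{d-1}\times\mathbb R$ in which this differential equals $(0,1)$ at that point. By compactness, $P$ splits into finitely many Borel pieces, each contained in a product $O\times O'$ with $O$ a closed coordinate ball, on which
$$\nabla_xd_g=\lambda\,(a,1),\qquad \tfrac12\le\lambda\le2,\qquad |a|\le1,\qquad \|\nabla_x^2d_g\|\le H,\qquad H\operatorname{diam}O\le\tfrac12.$$
Here $\lambda$ and $a$ are functions of $(x,y)$, and all norms are Euclidean. On each piece, define the bounded function
$$b(x,y):=a(x,y)+(64H+1)\,\xi.$$
The classes are the preimages under $b$ of the cubes of a grid of side $h$ in $\mathbb R^{d-1}$.

Take two pairs in one class that satisfy (9), and use primes for values at $(x',y')$. Write $z=x'-x=(\zeta,z_d)$ and $e:=2h^2+H|z|^2$. Taylor's formula gives
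$$a\cdot\zeta+z_d\le e,\qquad -a'\cdot\zeta-z_d\le e.\tag{12}$$
Hence $|z_d|\le|\zeta|+e$, and so $|z|\le2|\zeta|+2h^2+|z|/2$. It follows that $|z|\le4|\zeta|+4h^2$ and $e\le32H|\zeta|^2+Ch^2$. Adding the two inequalities in (12) then gives
$$(b'-b)\cdot\zeta\ge(64H+1)|\zeta|^2-2e\ge|\zeta|^2-Ch^2.$$
Since $|b'-b|\le\sqrt d\,h$, we get $|\zeta|\le Ch$. Therefore $|z|\le Ch$, $|a-a'|\le Ch$ and $e\le Ch^2$.

Let $n(x,a)$ be the $g$-unit vector dual to a positive multiple of the covector $(a,1)$. Then $y=\exp_x(-d_g(x,y)\,n(x,a))$ is a Lipschitz function of $(x,a,d_g(x,y))$. This proves (10). Finally, by (12),
$$a\cdot\zeta+z_d\ge-e-|a-a'||\zeta|\ge-Ch^2.$$
Taylor's formula gives the first inequality in (11), and the second follows by exchanging the pairs. ∎

**Step A: Count nearly diametral pairs.** Let $\delta\le\min\{1,r_1-r\}$ and $h=\sqrt\delta$. Then $D\subseteq P$, and any two pairs in $D$ satisfy (9). In each class that meets $D$, fix one pair $(x,y)\in D$. By (10) and (11), every pair $(x',y')\in D$ of that class satisfies
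$$d_g(x',x)\le Ch,\quad |d_g(x',y)-r|\le Ch^2,\qquad d_g(y',y)\le Ch,\quad |d_g(x,y')-r|\le Ch^2.$$
Polar coordinates about $y$ show that $x'$ is confined to a set of volume at most $Ch^{d+1}$. Polar coordinates about $x$ give the same bound for $y'$. Summing over the classes, $(V\otimes V)(D)\le Ch^{d+3}$, and the projection of $D$ has volume at most $Ch^2$. This proves (i).

**Step B: Choose the set to retain.** Partition $\mathcal M$ into finitely many Borel cells $E_i$ of diameter at most $\delta/4$. Join $i$ to $j$ if some pair in $E_i\times E_j$ has distance greater than $r+\delta$. In that case all pairs in $E_i\times E_j$ have distance greater than $r+\delta/2$.

Among symmetric weights $m_{ij}\ge0$ supported on joined pairs and satisfying $\sum_jm_{ij}\le Q(E_i)$, choose one that maximizes $m:=\sum_{i,j}m_{ij}$. Let $A$ be the union of the cells whose constraint is strict. By maximality, no two of these cells are joined. Hence $\operatorname{diam}A\le r+\delta$ and $Q(\mathcal M\setminus A)\le m$.

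**Step C: Bound the deleted mass.** The measure
$$\Pi:=\sum_{m_{ij}>0}m_{ij}\,Q(\cdot\mid E_i)\otimes Q(\cdot\mid E_j)$$
has mass $m$ and is carried by $\{d_g>r+\delta/2\}$. Both of its marginals are at most $Q$.

Classify the pairs in $P$ by Lemma 4 with $C_1h^2=\delta/2$. Classify the pairs with $d_g(x,y)>r_1$ by the cell containing $x$ in a fixed finite partition of mesh at most $r_1-r$. In total there are $n\le C\delta^{-(d-1)/2}$ classes.

Suppose $(x,y)$ and $(x',y')$ lie in one class and both have distance greater than $r+\delta/2$. Then $d_g(x',y)\ge r$ or $d_g(x,y')\ge r$. For classes of the second kind, this is the triangle inequality. For classes of the first kind, if both distances were less than $r$, then (9) would hold and (11) would give a contradiction. By the Cauchy–Schwarz inequality,
$$\frac{m^2}{n}\le(\Pi\otimes\Pi)\{\text{the two pairs share a class}\}\le2\,\Phi(Q).$$
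This is the bound in (ii). For a measurable choice, list the unions of cells that have diameter at most $r+\delta$, and let $A(Q)$ be the first one of largest $Q$-measure. ∎

## Appendix B: Proof of Theorem 1

Fix $r_1\in(r,\rho)$ and $\theta=\theta(r_1)$. For a nonempty compact set $A$, put $u_A(x):=\max_{y\in A}d_g(x,y)$. This is $1$-Lipschitz in $x$, and also in $A$ for the Hausdorff metric. Call $A$ *$s$-complete* if $A=\{u_A\le s\}$. By Zorn's lemma, every set of diameter at most $s$ lies in a maximal such set, and maximal sets are $s$-complete.

**Lemma 5.** *There is $a_0>0$ such that, for $s\in[r,r_1]$, every $s$-complete set $A$ is convex, contains a ball of radius $a_0$, and is the closure of $\{u_A<s\}$. The family $\mathcal K$ of $r$-complete sets is compact in the Hausdorff metric.*

*Proof.* For any nonempty compact $A$, the set $\{u_A\le s\}=\bigcap_{y\in A}B_s(y)$ is convex, and $u_A^2$ is convex on it. Hence $\{u_A<s\}$ is dense in $\{u_A\le s\}$ whenever it is nonempty.

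Let $A$ be $s$-complete. It is a proper subset of $\mathcal M$, and $u_A=s$ on its boundary. So $A$ contains two points at distance $s$. By the Hessian bound, their midpoint $o$ satisfies $u_A(o)^2\le s^2-\theta s^2/4$. Thus $u_A(o)\le s-a_0$ with $a_0:=\theta r/8$, and $B_{a_0}(o)\subseteq A$.

Now let $A_n\in\mathcal K$ converge to $A$. Then $A\subseteq\{u_A\le r\}$ and $\min u_A\le r-a_0$. Each point with $u_A<r$ lies in $A_n$ for large $n$, and hence in $A$. By density, $A=\{u_A\le r\}$. So $\mathcal K$ is closed, and therefore compact. ∎

Fix also a Borel partition of $\mathcal M$ into $N$ cells of diameter at most $r$.

**Step A: Reduce the diameter from $r+\delta$ to $r$.** We claim that for small $\delta$,
$$\bar R(r)\le\bar R(r+\delta)+C\delta\ln(1/\delta).\tag{13}$$
Let $A$ be a finite-valued random set of diameter at most $r+\delta\le r_1$, with coverage function $\alpha$. Enlarging $A$ only increases $\alpha$, so we may assume that $A$ is $(r+\delta)$-complete. Fix a finite $a_0$-net $\{o_j\}$ of $\mathcal M$. By Lemma 5 there is an index $J=J(A)$ with $o_J\in A$, and then $A\subseteq B_{r_1}(o_J)$.

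Put $t=\delta/(\theta r)$, and on $B_{r_1}(o_j)$ define
$$\varphi_j(x):=\exp_{o_j}\big(e^{-t}\exp_{o_j}^{-1}x\big).$$
This is the time-$t$ flow of $-\nabla\frac12d_g(\cdot,o_j)^2$. By the Hessian bound and the convexity of the ball, it is $e^{-\theta t}$-Lipschitz. Its Jacobian is at least $e^{-Ct}$. The set $A':=\varphi_J(A)$ therefore has diameter at most $e^{-\delta/r}(r+\delta)\le r$. Moreover $A'\subseteq A$, since $A$ is convex and contains $o_J$.

Let $\alpha_j(x):=\Pr\{x\in A,\,J=j\}$, define $\alpha_j'$ in the same way from $A'$, and put $\alpha':=\sum_j\alpha_j'$. Then $\alpha_j'\le\alpha_j$, and $\alpha_j'\circ\varphi_j=\alpha_j$ on $B_{r_1}(o_j)$. A change of variables gives
$$\int\ln\frac{\alpha_j+\delta}{\alpha_j'+\delta}\,dV\le(1-e^{-Ct})\int\ln\Big(1+\frac{\alpha_j}\delta\Big)dV\le C\delta\ln(1/\delta).$$
The integrand on the left is nonnegative and $f$ is bounded, so the last bound also holds with $\mu$ in place of $V$. Furthermore,
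$$\frac{\alpha+\delta}{\alpha'+\delta}=1+\sum_j\frac{\alpha_j-\alpha_j'}{\alpha'+\delta}\le\prod_j\frac{\alpha_j+\delta}{\alpha_j'+\delta}.$$
Hence
$$\int-\ln(\alpha'+\delta)\,d\mu\le\int-\ln\alpha\,d\mu+C\delta\ln(1/\delta).$$
Mixing $A'$ with the $N$ fixed cells shows that $(\alpha'+\delta)/(1+N\delta)$ is an admissible coverage function for $\bar R(r)$. This proves (13).

**Step B: Convert a scheme into a covering.** Let $\mathbb E\,\Phi(Q_U)\le\epsilon$ and $\delta=\epsilon^{1/p}$. By Proposition 1(ii) and Jensen's inequality,
$$\Pr\{X\notin A(Q_U)\}\le C\delta^{-(d-1)/4}\epsilon^{1/2}=C\delta.$$
If $X\in A(Q_U)$, put $W=0$ and $A=A(Q_U)$. Otherwise let $W\in\{1,\dots,N\}$ index the fixed cell that contains $X$, and let $A$ be that cell. The entropy of $W$ satisfies $H(W)\le C\delta\ln(1/\delta)$.

The set $A$ is a finite-valued function of $(U,W)$. It contains $X$ and has diameter at most $r+\delta$. Let $\alpha$ be its coverage function. Given $X=x$, the law of $A$ is carried by the sets containing $x$, so its divergence from the marginal law of $A$ is at least $-\ln\alpha(x)$. Therefore
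$$\bar R(r+\delta)\le I(X;A)\le I(X;U)+H(W).$$
Together with (13), this gives $R(r,\epsilon)\ge\bar R(r)-C\delta\ln(1/\delta)$. The theorem follows from (2). ∎

Letting $\epsilon\downarrow0$ also gives $R(r)=\bar R(r)$ under these hypotheses. This is the analogue of the classical formula for graph entropy [15], and we use it below.

## Appendix C: Proof of Theorem 2

**Step A: Choose an optimal random covering.** Let $r<\rho$. For a probability measure $\nu$ on $\mathcal K$, put
$$\alpha_\nu(x):=\nu\{A:x\in A\},\qquad \mathcal J(\nu):=\int-\ln\alpha_\nu\,d\mu.$$
The set $\{A:x\in A\}$ is closed. By the portmanteau theorem and Fatou's lemma, $\mathcal J$ is weakly lower semicontinuous. Since $\mathcal K$ is compact, there is a minimizer $\nu$, and we write $\alpha=\alpha_\nu$. Completing the sets in Definition 2 shows that $\mathcal J(\nu)\le\bar R(r)=R(r)$.

Let $\tilde A\supseteq A$ be any jointly measurable enlargement of the sets $A\in\mathcal K$, with coverage function $\tilde\alpha$ under $\nu$. As in [1], consider the channel
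$$P(dA\mid x):=\frac{\mathbf 1_{\tilde A}(x)}{\tilde\alpha(x)}\,\nu(dA).\tag{14}$$
Its mutual information is at most $\mathbb E\,D_{\rm KL}(P(\cdot\mid X)\|\nu)=\int-\ln\tilde\alpha\,d\mu$. Its posteriors are $\mathbf 1_{\tilde A}\,\mu/(z_A\tilde\alpha)$, where the normalizing constants satisfy $z_A\ge\mu(A)\ge c$ by Lemma 5.

Define the open set
$$G:=\bigcup_{A\in\operatorname{supp}\nu}\{u_A<r\}.$$
Since $u_A(x)$ is jointly continuous, $\alpha$ is bounded away from zero on each compact subset of $G$. Call $(A_0,x_0)$ a *good pair* if $A_0\in\operatorname{supp}\nu$, $x_0\in\partial A_0\cap G$, and $G$ contains every $y\in A_0$ with $d_g(x_0,y)=r$.

**Step B: Improve the covering near a good pair.** Suppose that $(A_0,x_0)$ is good. Choose a compact set $G_0\subset G$ whose interior contains $x_0$ and all the points $y$ just described. By compactness, there are a small open ball $O\subset G_0$ about $x_0$, an open neighborhood $\mathcal N$ of $A_0$ in $\mathcal K$, and $\delta_0>0$ such that
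$$A\in\mathcal N,\quad \delta\le\delta_0,\quad x\in O,\quad y\in A^\delta,\quad d_g(x,y)\ge r\quad\Longrightarrow\quad y\in G_0.$$
The ball $O$ contains a point outside $A_0$ and, by Lemma 5, a point where $u_{A_0}<r$. After shrinking $\mathcal N$ and $\delta_0$, the sets $O\setminus A^\delta$ and $O\cap A$ therefore each contain a fixed ball.

Put $\tilde A:=A\cup(A^\delta\cap O)$ for $A\in\mathcal N$, and $\tilde A:=A$ otherwise. Since $0<\alpha\le\tilde\alpha\le1$ almost everywhere, (1) gives
$$\int\ln\frac{\tilde\alpha}{\alpha}\,d\mu\ge\int(\tilde\alpha-\alpha)\,d\mu=\int_{\mathcal N}\mu(\tilde A\setminus A)\,\nu(dA)\ge c\delta.$$
So the channel (14) has rate at most $R(r)-c\delta$.

It remains to bound its failure probability. Pairs in $A\times A$ at distance at least $r$ are at distance exactly $r$, and they form a null set. Every other pair in $\tilde A\times\tilde A$ at distance at least $r$ lies in $G_0\times G_0$. On $G_0$ the posterior density is at most $C$. Proposition 1(i), applied to $A^\delta$, thus bounds the failure probability by $C\delta^p$. Taking $\delta=(\epsilon/C)^{1/p}$ proves the theorem for every $r$ that admits a good pair.

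**Step C: Show that nearly extremal sets cover most of $\mathcal M$.** From now on $r\downarrow0$, and $\mathcal K$, $\nu$ and $G$ vary with $r$. Put $v_r:=\kappa_d(r/2)^d$ and $h(X):=-\int f\ln f\,dV$. The Euclidean isodiametric inequality in normal coordinates gives $V(A)\le(1+o(1))v_r$, uniformly over $A\in\mathcal K$.

For small $r$, balls of radius $r/2$ are $r$-complete. A ball with $\mu$-distributed center has coverage function $\mu(B_{r/2}(x))=(1+o(1))f(x)v_r$, uniformly in $x$. Let $A$ be the output of (14) with no enlargement. Since $X\in A$ and $\nu$ is optimal,
$$h(X)-\mathbb E\ln V(A)\le I(X;A)\le\mathcal J(\nu)\le h(X)-\ln v_r+o(1).$$
Together with the uniform upper bound, this shows that $V(A)/v_r\to1$ in probability. Hence, for some $\eta_r\to0$, the compact family
$$\mathcal G_r:=\{A\in\operatorname{supp}\nu:V(A)\ge(1-\eta_r)v_r\}$$
contains the output with probability tending to one. The union $Y_r$ of its members therefore satisfies $\mu(Y_r)\to1$, and so $V(\mathcal M\setminus Y_r)\to0$. Averaging over centers gives points $o_r$ with
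$$V\big(B_{5r}(o_r)\setminus Y_r\big)=o(r^d).\tag{15}$$

**Step D: Pass to a Euclidean limit.** Suppose that no good pair exists along some sequence $r\downarrow0$. Use normal coordinates at $o_r$, dilated by $2/r$. The rescaled distances and volume densities converge to the Euclidean ones, uniformly on bounded sets. Write $B(z,s)$ for closed Euclidean balls.

The members of $\mathcal G_r$ that meet $B(0,10)$ form a compact family of compact subsets of $B(0,12)$. Along a subsequence, these families converge in the Hausdorff metric. Each member of the limit family has diameter at most $2$ and, by upper semicontinuity, volume at least $\kappa_d$. By the equality case of the isodiametric inequality, it is a closed unit ball.

Let $\mathcal C$ be the compact set of centers of these balls, and let $G_\infty$ be the union of their interiors. By (15), the closed balls cover $B(0,10)$. If $A_r\to B(z,1)$, then the rescaled functions $u_{A_r}$ converge locally uniformly to $|x-z|+1$. Consequently, each point of $G_\infty$ has a neighborhood that lies in $G$ for all small $r$ in the subsequence.

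**Step E: Find a good pair.** We claim that there are $z\in\mathcal C$ and a unit vector $e$ with $z\pm e\in G_\infty$.

After a translation by at most $1$, we may assume that $0\in\mathcal C$ and that the balls cover $B(0,9)$. Suppose the claim fails for $z=0$. Then the closed set $Z:=\mathbb S^{d-1}\setminus G_\infty$ satisfies $Z\cup(-Z)=\mathbb S^{d-1}$, so its relative interior $Z_0$ is nonempty.

For $w\in Z_0$ and small $t>0$, choose $z_t\in\mathcal C$ whose ball contains $(1+t)w$. Then
$$|z_t-(1+t)w|\le1\le|z_t-w|,$$
which forces $z_t\cdot w\ge1$. A limit point $z'\in\mathcal C$ as $t\downarrow0$ thus satisfies $|z'-w|=1$ and $z'\cdot w\ge1$. Since $|z'-w'|\ge1$ for all $w'\in Z_0$, the point $w$ locally minimizes the distance to $z'$ on the sphere. Hence $z'$ is parallel to $w$, and so $z'=2w$. We conclude that $2Z_0\subseteq\mathcal C$.

Fix $w\in Z_0$ and a unit vector $e\perp w$, which exists because $d\ge2$. For small $t>0$, the points $2(w\cos t\pm e\sin t)$ belong to $\mathcal C$. Their squared distances from $2w\pm e$, respectively, equal
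$$(2-2\cos t)^2+(1-2\sin t)^2<1.$$
The claim therefore holds with $z=2w$.

Finally, take $A_r\in\mathcal G_r$ converging to $B(z,1)$, and let $x_r\in\partial A_r$ maximize $x\cdot e$ on $A_r$. Then $x_r\to z+e$, and all points of $A_r$ at geodesic distance $r$ from $x_r$ converge uniformly to $z-e$. By Step D, $(A_r,x_r)$ is a good pair for small $r$, which is a contradiction. Good pairs therefore exist for all sufficiently small $r$, and Step B completes the proof. ∎
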